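\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textit{(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Kn}{\mathbf{K}_n}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Var}{Var}
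\DeclareMathOperator{\ham}{ham}

\title{Estimating curvature measures from independent tuples:\\ query lower bounds, conditional hardness, and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$-th curvature measure of a metric measure space is the law of the distance matrix of $n$ random points. Bleher, G\'omez, M\'emoli, Neumann and Ott bounded the number of independent matrices needed to approximate it within $1$-Wasserstein distance $\epsilon$. For $n\geq3$, their exponent of $1/\epsilon$ is $\binom n2$ in general and essentially $ns$ for Ahlfors $s$-regular spaces. We study how far these exponents can be lowered, in the worst case, when only the matrices are observed. For $n\geq3$ and $s\leq(n-1)/2$, neither can be lowered by an estimator that makes polynomially many statistical queries. If the planted noisy XOR conjecture holds and $s$ is rational, no polynomial-time estimator lowers them by more than a factor of two. Unrestricted estimators can do better. The minimax error from $N$ matrices has exact order $(\log N/N)^{1/(2n-3)}$ for $n\geq4$. It has exact order $N^{-1/(2s)}$ on Ahlfors regular spaces with $2<s\leq(n-1)/2$ and a fixed, sufficiently large regularity constant. Thus the best exponent is linear in $n$, while, under the conjecture, the best exponent attainable in polynomial time is quadratic.
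\end{abstract}

\section{Introduction}

Let $(X,d_X)$ be a complete separable metric space of diameter at most $1$, and let $\mu_X$ be a fully supported Borel probability measure on it. We write $\cX$ for the class of these metric measure spaces (mm-spaces). The subclass $\cX_{s,A}$ consists of the spaces that are Ahlfors $s$-regular with constant $A$, in the sense that closed balls satisfy
\[
 A^{-1}r^s\leq\mu_X(B_X(x,r))\leq Ar^s\qquad(x\in X,\ 0<r\leq1).
\]
Fix $n\geq3$ and put $d\coloneqq\binom n2$. The distances among $n$ independent points of $X$ form a random element of the cone $\Kn\subset(\R^d,\|\cdot\|_\infty)$ of distance matrices. Its law is Gromov's \emph{curvature measure} $\mu_n$.

Bleher, G\'omez, M\'emoli, Neumann and Ott \cite{BGM} call a measurable function on $\Kn$ an \emph{$n$-invariant}. They observe that one approximation of $\mu_n$ in the Wasserstein distance $\W_1$ controls the distributions of all Lipschitz $n$-invariants. For the empirical measure $\hat\mu_{n,N}$ of the matrices of $N$ independent tuples, they prove
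\begin{equation}\label{eq:source}
 \E\,\W_1(\hat\mu_{n,N},\mu_n)=O(N^{-1/d}).
\end{equation}
If $X$ is Ahlfors $s$-regular and its set of distance matrices has Minkowski dimension at least $2$, they replace $d$ by any number larger than $ns$ \cite[Thms.~A and~D]{BGM}. The exponents $d$ and $ns$ meet at $s=(n-1)/2$.

Both exponents describe the size of the support of $\mu_n$. They make no use of the fact that all $d$ entries of a matrix come from one function of $n$ independent points. We ask how much an estimator can gain from this fact. Throughout, we keep the sampling scheme of \cite{BGM}: the data are $N$ independent matrices, and distances between different tuples are not observed. The answer depends on the resources of the estimator.

\paragraph{Estimators built from real-valued invariants.}
The mean of one bounded real-valued invariant can be estimated at rate $N^{-1/2}$, so one may try to assemble $\mu_n$ from many well-chosen means. A \emph{$(Q,N)$-query estimator} selects at most $Q$ bounded invariants $F\colon\Kn\to\R$, adaptively and possibly at random. For each it receives a number $v_F$ with
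\begin{equation}\label{eq:query}
 \Bigl|v_F-\int F\,d\mu_n\Bigr|\leq\sqrt{\Var_{\mu_n}(F)/N},
\end{equation}
and it then returns a probability measure $\hat\nu$ on $\Kn$. Every answer that satisfies \eqref{eq:query} is \emph{admissible}. This is a form of the statistical query model. It covers moments, histograms and values of distribution functions of arbitrary invariants, each known to within one standard error.

\begin{maintheorem}\label{thm:A}
Let $n\geq3$, $0<s\leq(n-1)/2$ and $A\geq n2^n$. For every $(Q,N)$-query estimator there are a space in $\cX_{s,A}$ and an admissible way of answering such that, with probability at least $3/4$,
\[
 \W_1(\hat\nu,\mu_n)\geq c(n,s)\bigl(N\log^n(8Q)\bigr)^{-1/(ns)}.
\]
In particular, this bound holds on $\cX$ with $d$ in place of $ns$. Conversely, polynomially many queries in $N$ achieve error $O(N^{-1/d})$ on $\cX$, and error $O(N^{-1/(ns)})$ on $\cX_{s,A}$ if $ns>2$.
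\end{maintheorem}

So even $\exp(N^{o(1)})$ invariants do not improve the exponents of \cite{BGM}. The proof is in Section~\ref{sec:restricted}, as Theorem~\ref{thm:query} and Proposition~\ref{prop:query-upper}. The same spaces show that \eqref{eq:source} is sharp for the empirical measure, in the worst case, for every $n\geq3$ (Remark~\ref{rmk:atoms}).

\paragraph{Polynomial-time estimators.}
The next result allows full access to the sample. It is conditional on the conjectured hardness of random noisy parity equations, which we recall as Hypothesis~\ref{hyp:xor}.

\begin{maintheorem}\label{thm:B}
Let $n\geq3$ and assume Hypothesis~\ref{hyp:xor}. If a polynomial-time estimator has expected $\W_1$ error $O(N^{-1/\beta})$ uniformly on $\cX$, then $\beta\geq\frac12\binom n2$. If it has this error uniformly on $\cX_{s,A}$, where $0<s\leq(n-1)/2$ is rational and $A\geq n2^n$, then $\beta\geq ns/2$.
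\end{maintheorem}

This follows from the unconditional reduction in Theorem~\ref{thm:reduction}.

\paragraph{Unrestricted estimators.}
For a class $\mathcal C$ of mm-spaces, let $R_N(\mathcal C)\coloneqq\inf_{\hat\nu}\sup_{X\in\mathcal C}\E\,\W_1(\hat\nu,\mu_n)$, where $\hat\nu$ ranges over all estimators based on $N$ independent matrices.

\begin{maintheorem}\label{thm:C}
The following hold for $N\geq2$, with constants independent of $N$.
\begin{enumerate}
\item If $n\geq4$, then $R_N(\cX)\asymp(\log N/N)^{1/(2n-3)}$.
\item If $2<s\leq(n-1)/2$ and $A\geq n2^n$, then $R_N(\cX_{s,A})\asymp N^{-1/(2s)}$.
\end{enumerate}
\end{maintheorem}

We prove this in Section~\ref{sec:minimax} as Theorems~\ref{thm:upper}, \ref{thm:lower-regular} and~\ref{thm:lower-general}. The logarithm in \textit{(i)} is necessary, and the exponent in \textit{(ii)} does not depend on $n$. Up to logarithms, accuracy $\epsilon$ requires $N=\epsilon^{-\beta}$ in the worst case, with $\beta$ as follows.
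\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & $\cX$, $n\geq4$ & $\cX_{s,A}$ as in Theorem~\ref{thm:C}\textit{(ii)}\\\hline
 empirical measure & $\binom n2$ & $ns$\\
 polynomially many queries & $\binom n2$ & $ns$\\
 polynomial time, under Hypothesis~\ref{hyp:xor} & between $\frac12\binom n2$ and $\binom n2$ & between $ns/2$ and $ns$\\
 unrestricted & $2n-3$ & $2s$
\end{tabular}
\end{center}
The last two rows are separated for $n\geq8$ in the first column, and throughout the second column. We do not close the factor of two in the third row. We also make no claim that our hard spaces embed in the Hamming cubes used for the applications in \cite{BGM}. All the lower bounds extend to $\W_p\geq\W_1$.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:parity} constructs spaces whose curvature measures encode noisy parity equations. Section~\ref{sec:restricted} derives Theorems~\ref{thm:A} and~\ref{thm:B} from them, and Section~\ref{sec:minimax} proves Theorem~\ref{thm:C}.

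\section{Related work}\label{sec:related}

\paragraph{Wasserstein rates.}
The closest work is \cite{BGM}, whose sharpness example concerns $n=2$. Xu and Wu \cite[Cor.~5.9, Thm.~5.10]{XW} also obtain upper bounds with exponents $d$ and $ns$ for the empirical measure, the second under a covering number assumption. Such bounds rest on multiscale arguments going back to Dudley \cite{Dud}; see \cite{WB}. Among all measures on $[0,1]^d$ with $d\geq3$, the rate $N^{-1/d}$ is minimax \cite{SP}. Theorem~\ref{thm:C} shows that for $n\geq4$ this fails among curvature measures.

\paragraph{Statistical queries and parity equations.}
Statistical queries were introduced by Kearns \cite{Kea}. The tolerance \eqref{eq:query} is at most that of the oracle $\mathrm{VSTAT}(N)$ of \cite{FGR}, so our lower bound covers that oracle too. Feldman, Perkins and Vempala \cite{FPV} used hypercontractivity to prove query lower bounds for planted constraint satisfaction. Once our spaces are constructed, Theorem~\ref{thm:query} follows their method. Barak and Moitra \cite{BM} related parity equations to the sample size needed for tensor completion. Niles-Weed and Rigollet \cite{NR} proved a query lower bound for estimating Wasserstein distances in growing dimension.

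\paragraph{Parity gadgets.}
We split a hidden bit into shares, one for each edge at a vertex of a graph. This device comes from Chaum's protocol \cite{Cha} and from the graphs of Cai, F\"urer and Immerman \cite{CFI}. What we add is a realization in an Ahlfors regular space that uses all $d$ coordinates of $\Kn$ at full resolution when $s=(n-1)/2$, and in which every distance matrix reveals either one noisy equation or nothing.

\paragraph{Minimum distance estimation.}
The upper bounds in Theorem~\ref{thm:C} combine Hoeffding's variance computation for $U$-statistics \cite{Hoe}, Maurey's method of building nets by sampling \cite{Pis}, and Yatracos' estimator \cite{Yat}.

\section{Preliminaries}\label{sec:prelim}

Constants $c,C>0$ may depend on $n$, $s$ and $A$, and may change from line to line. Logarithms are natural. We put $w\coloneqq n!/n^n$ and fix a numbering $e_{ij}\in\{1,\dots,d\}$ of the pairs $i<j$ in $[n]$.

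\subsection{Dyadic discretization}

The \emph{level-$j$ colour} of a distance $r\in[0,1]$ is $\min\{\lfloor2^jr\rfloor,2^j-1\}$. Colours divide $[0,1]^d$ into $2^{jd}$ cells. We write $\nu^{(j)}$ for the vector of masses that a measure $\nu$ gives to them.

\begin{lemma}\label{lem:dyadic}
From vectors $\hat P_j\in\R^{2^{jd}}$, $1\leq j\leq J$, one can construct a probability measure $\hat\nu$ on $\Kn$ such that every probability measure $\mu$ on $\Kn\cap[0,1]^d$ satisfies
\[
 \W_1(\hat\nu,\mu)\leq2^{-J}+\sum_{j=1}^J2^{-j}\|\hat P_j-\mu^{(j)}\|_1.
\]
\end{lemma}
\begin{proof}
For a $1$-Lipschitz function $f$ on $[0,1]^d$, let $f_j$ be the step function that takes the value of $f$ at the centre of each level-$j$ cell. Then $f_0$ is constant, $|f_j-f_{j-1}|\leq2^{-j-1}$ and $|f-f_J|\leq2^{-J-1}$. Kantorovich duality gives
\[
 \W_1(\nu,\mu)\leq2^{-J}+\frac12\sum_{j=1}^J2^{-j}\|\nu^{(j)}-\mu^{(j)}\|_1.
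\]
Fix one point of $\Kn$ in each level-$J$ cell that meets $\Kn$. Among the probability measures on these points, let $\hat\nu$ minimize $\sum_j2^{-j}\|\nu^{(j)}-\hat P_j\|_1$. One competitor has the same cell masses as $\mu$, so the triangle inequality finishes the proof.
\end{proof}

\begin{remark}\label{rmk:partition}
Let $X\in\cX_{s,A}$ and $0<r\leq1$. A set with pairwise distances greater than $r$ has at most $A(2/r)^s$ points, since the balls of radius $r/2$ around them are disjoint. Hence $X$ has a Borel partition into $L\leq C2^{js}$ parts of diameter at most $2^{-j}$. The distances between two given parts lie in an interval of length $2\cdot2^{-j}$, so they have at most three level-$j$ colours.
\end{remark}

\subsection{Three standard inequalities}

Let $Z$ be a polynomial of degree at most $n$ in independent uniform signs, and let $q\geq2$. Hypercontractivity \cite[Thm.~9.21]{OD} states that $\|Z\|_q\leq(q-1)^{n/2}\|Z\|_2$. By Markov's inequality,
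\begin{equation}\label{eq:bonami}
 \bbP\bigl(|Z|>e\,q^{n/2}\|Z\|_2\bigr)\leq e^{-q}.
\end{equation}
Let $\cD$ be a finite set of probability vectors. From $N$ samples of any probability vector $P$, Yatracos' minimum distance estimator \cite[Chs.~6 and~7]{DL} selects $\hat P\in\cD$ with
\begin{equation}\label{eq:yatracos}
 \E\|\hat P-P\|_1\leq3\min_{P'\in\cD}\|P'-P\|_1+C\sqrt{\log(2|\cD|)/N},
\end{equation}
where $C$ is universal. Finally, suppose that an event $G$ concerning two random variables $f,\hat f$ has probability at most $p<1$ under the product of their laws. Fano's inequality, which is data processing applied to the indicator of $G$, bounds its probability under the joint law by the mutual information:
\begin{equation}\label{eq:fano}
 \bbP(G)\leq\frac{I(f;\hat f)+\log2}{\log(1/p)}.
\end{equation}

\subsection{The computational hypothesis}

A \emph{polynomial-time estimator} is a randomized algorithm that takes a list of rational distance matrices and returns a finitely supported probability measure with rational atoms and weights, in time polynomial in the length of its input. We ask it to be accurate only on spaces with rational distances.

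An \emph{equation} on $v$ variables consists of a uniformly random $n$-element set $S\subset[v]$ and a sign $y$. In the \emph{null model}, $y$ is uniform and independent of $S$. In the \emph{planted model}, a vector $a\in\{\pm1\}^v$ is drawn uniformly once, and $\E[y\mid S,a]=2^{-n}\prod_{k\in S}a_k$. Equations are drawn independently, given $a$ in the planted model.

\begin{hypothesis}[Planted noisy XOR conjecture]\label{hyp:xor}
For every $\kappa<n/2$, no randomized polynomial-time algorithm distinguishes the two models from $\lceil v^\kappa\rceil$ equations with both error probabilities tending to $0$ as $v\to\infty$.
\end{hypothesis}

Assumptions of this kind go back to \cite{Ale}. For the threshold $n/2$ and an arbitrary constant noise level, see \cite[Conj.~1.5]{FPV} and the comment following it. Sum-of-squares lower bounds \cite{KMOW} provide evidence. We use the hypothesis only in Theorem~\ref{thm:B}.

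\section{Geometry of parity spaces}\label{sec:parity}

We construct a space with $n$ classes of points, such that a tuple with one point in each class reveals one noisy equation. The difficulty is that most tuples repeat a class, and comparing two points of one class could reveal much more. Such a tuple also misses a class. We therefore share each hidden sign among all the other classes, so that it is invisible as soon as one of them is absent.

Fix $0<s\leq(n-1)/2$ and an integer $\ell\geq1$, and set
\[
 \rho_h\coloneqq2^{-\lfloor h(n-1)/s\rfloor},\qquad m\coloneqq2^{(n-1)\ell},\qquad\gamma\coloneqq\frac1{20d},\qquad\Delta\coloneqq\gamma\rho_\ell\geq\gamma m^{-1/s}.
\]
The condition on $s$ gives $\rho_h\leq\rho_{h-1}/4$.

For $i\in[n]$, the \emph{class} $X_i$ is the set of infinite words over the alphabet $\{0,1\}^{[n]\setminus\{i\}}$. Write $x(h,j)$ for bit $j$ of letter $h\geq1$ of $x$. The first $\ell$ letters form the \emph{address} $u(x)$, which we regard as an element of $[m]$. The bits $r_j(x)\coloneqq x(\ell+1,j)$ of the next letter are the \emph{shares} of $x$. Let $X$ be the disjoint union of the classes, and let $\lambda$ be its uniform measure, which gives mass $1/n$ to each class.

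\begin{defn}[Parity space]
Let $a=(a_i(u))\in\{\pm1\}^{[n]\times[m]}$ and $g\colon[m]^2\to\{0,1\}$. The space $X^{a,g}$ is $X$ with the following metric and measure. Two words of the same class that first differ in letter $h$ are at distance $\rho_{h-1}/2$. For $x\in X_i$ and $x'\in X_j$ with $i<j$, put
\begin{align*}
 \tau(x,x')&\coloneqq r_j(x)+r_i(x')+\mathbf 1_{(i,j)=(1,2)}\,g(u(x),u(x'))\bmod2,\\
 d_X(x,x')&\coloneqq\frac12+\gamma\Bigl(5e_{ij}+\sum_{h=1}^\ell\rho_{h-1}\bigl(2x(h,j)+x'(h,i)\bigr)+\rho_\ell\,\tau(x,x')\Bigr).
\end{align*}
On $X_i$, the measure $\mu_X$ has density $1+\frac12a_i(u(x))(-1)^{\sum_jr_j(x)}$ with respect to $\lambda$. We denote the curvature measure by $\mu_n^{a,g}$.
\end{defn}

Theorems~\ref{thm:A} and~\ref{thm:B} use only $g=0$. There the metric is known to the estimator, and only the density is unknown.

A distance between different classes involves a sum $z=\sum_{h=1}^{\ell+1}\rho_{h-1}z_h$ with digits $z_h\in\{0,1,2,3\}$. Since $3\rho_h\leq\rho_{h-1}-\rho_h$, telescoping shows that $0\leq z<4$, and that two sums whose digits first differ at position $h$ satisfy
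\begin{equation}\label{eq:digits}
 \rho_\ell\leq|z-z'|\leq4\rho_{h-1}.
\end{equation}

\begin{lemma}\label{lem:regular}
The space $X^{a,g}$ belongs to $\cX_{s,A}$ for every $A\geq n2^n$.
\end{lemma}
\begin{proof}
Each class is a compact ultrametric space of diameter $1/2$, and distances between classes lie in $[\frac12+5\gamma,1)$. The only triangle inequality left to check is $|d_X(x,x'')-d_X(x',x'')|\leq d_X(x,x')$, for $x,x'$ in one class and $x''$ in another. Suppose that $x$ and $x'$ first differ in letter $h$. The digit at any position depends only on the letters up to that position. By \eqref{eq:digits}, the left side is therefore at most $4\gamma\rho_{h-1}\leq\rho_{h-1}/2$.

For $r<1/2$, choose $h\geq1$ with $\rho_h\leq2r<\rho_{h-1}$. A ball of radius $r$ consists of the words of one class with $h$ prescribed initial letters, so its $\lambda$-mass is $2^{-(n-1)h}/n$. From $2^{-(n-1)k}\leq\rho_k^s<2^s2^{-(n-1)k}$, applied with $k=h$ and $k=h-1$, we get
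\[
 2^{-(n-1)}r^s\leq2^{-(n-1)h}\leq2^sr^s.
\]
The density lies in $[\frac12,\frac32]$, which gives the required bounds. For $1/2\leq r\leq1$, a ball has mass between $1/n$ and $1\leq2^sr^s$.
\end{proof}

Call an $n$-tuple \emph{transversal} if it has one point in each class, and let $\T$ be the set of distance matrices of transversal tuples. By \eqref{eq:digits}, an entry of such a matrix determines the pair of classes and all the digits. The class of a point is the common element of the $n-1\geq2$ pairs in its row. Every address bit occurs in exactly one digit. Thus $\T$ does not depend on $a$ or $g$, and its elements correspond bijectively to triples
\[
 (\pi,\bu,\tau)\in\operatorname{Sym}(n)\times[m]^n\times\{0,1\}^d.
\]
Here $\pi$ lists the classes, $u_i$ is the address of the point in $X_i$, and $\tau_{ij}$ is the value of $\tau$ between the points in $X_i$ and $X_j$. Again by \eqref{eq:digits}, each element of $\T$ is at distance at least $\Delta$ from every other distance matrix of $X^{a,g}$. For $M\in\T$ put $y(M)\coloneqq(-1)^{\sum_{i<j}\tau_{ij}}$. Let $\omega$ be the uniform measure on $\T$, and let
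\[
 \chi_{a,g}(\bu)\coloneqq(-1)^{g(u_1,u_2)}\prod_{i=1}^na_i(u_i).
\]

\begin{prop}\label{prop:structure}
The restriction of $\mu_n^{a,g}$ to $\T$ is $w\bigl(1+2^{-n}\chi_{a,g}(\bu)\,y\bigr)\omega$. The restriction of $\mu_n^{a,0}$ to the complement of $\T$ is $(1-w)\sigma$, where the probability measure $\sigma$ does not depend on $a$.
\end{prop}
\begin{proof}
Under $\mu_X$, class and address are independent and uniform. So a tuple is transversal with probability $w$, and in that case $(\pi,\bu)$ is uniform. Condition on $(\pi,\bu)$. The share vectors of the $n$ points are independent. For the point in $X_i$ and a set $S\subset[n]\setminus\{i\}$, the mean of $(-1)^{\sum_{j\in S}r_j}$ is $1$ if $S$ is empty, $a_i(u_i)/2$ if $|S|=n-1$, and $0$ otherwise.

For a graph $G$ on $[n]$, the mean of $(-1)^{\sum_{ij\in G}\tau_{ij}}$ is the product of these means over the vertices, up to the sign coming from $g$. It vanishes unless every degree is $0$ or $n-1$, that is, unless $G$ is empty or complete. For the complete graph it equals $2^{-n}\chi_{a,g}(\bu)$. Fourier inversion on $\{0,1\}^d$ proves the first claim.

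For the second claim, condition on a list of classes that omits some class $j$. On each $X_i$ with $i\neq j$, flip the share $r_j(x)$ exactly when $a_i(u(x))=-1$. This map changes letter $\ell+1$ by a permutation that depends only on the earlier letters, so it preserves distances within classes. It preserves distances between classes other than $X_j$, because they do not involve $r_j$. It also carries the density defined by $a$ to the one defined by $a\equiv1$. Hence the conditional law of the matrix does not depend on $a$.
\end{proof}

Next we show that an approximation of the curvature measure predicts the parities. For a probability measure $\nu$ on $\Kn$, define
\[
 \psi_\nu(\bu)\coloneqq\sum_{M\in\T:\ \bu(M)=\bu}y(M)\int\bigl(\tfrac\Delta2-\|M'-M\|_\infty\bigr)_+\,d\nu(M').
\]
Let $b_\nu(\bu)$ be $1$ if $\psi_\nu(\bu)\geq0$, and $-1$ otherwise.

\begin{lemma}\label{lem:decode}
Let $c_0\coloneqq2^{-n-1}w\gamma$. If $\bu$ is uniform on $[m]^n$, then
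\[
 \W_1(\nu,\mu_n^{a,g})\geq c_0\,m^{-1/s}\;\bbP_{\bu}\bigl(b_\nu(\bu)\neq\chi_{a,g}(\bu)\bigr).
\]
\end{lemma}
\begin{proof}
The open balls of radius $\Delta/2$ around the points of $\T$ are disjoint. Hence every linear combination of the functions $(\Delta/2-\|\cdot-M\|_\infty)_+$ with coefficients in $[-1,1]$ is $1$-Lipschitz. Writing $\mu=\mu_n^{a,g}$, we obtain $\W_1(\nu,\mu)\geq\sum_{\bu}|\psi_\nu(\bu)-\psi_\mu(\bu)|$. By Proposition~\ref{prop:structure}, $\psi_\mu(\bu)=2^{-n-1}w\Delta m^{-n}\chi_{a,g}(\bu)$. Every $\bu$ with $b_\nu(\bu)\neq\chi_{a,g}(\bu)$ contributes at least $|\psi_\mu(\bu)|$ to the sum.
\end{proof}

\begin{remark}\label{rmk:atoms}
Take the least $\ell\geq1$ with $m^n\geq N$, so that $|\T|\geq2N$. A measure with at most $N$ atoms misses at least half of the balls in the last proof, and each centre has mass at least $w/(2|\T|)$. Thus every realization of the empirical measure satisfies $\W_1(\hat\mu_{n,N},\mu_n)\geq w\Delta/8\geq cN^{-1/(ns)}$. With $s=(n-1)/2$, this shows that the exponent $p/d$ in \cite[Thm.~A]{BGM} is sharp for all $1\leq p<d/2$.
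\end{remark}

\section{Lower bounds for restricted estimators}\label{sec:restricted}

In this section $g=0$, and we drop $g$ from the notation. Together with Lemma~\ref{lem:regular}, the next two statements give Theorem~\ref{thm:A}.

\begin{theorem}\label{thm:query}
Let $Q,N\geq1$ and $q\coloneqq\log(8Q)$, and take the least $\ell\geq1$ with $m\geq qN^{1/n}$. For every $(Q,N)$-query estimator there are $a$ and an admissible way of answering for $X^a$ such that $\W_1(\hat\nu,\mu_n^a)\geq c\,(Nq^n)^{-1/(ns)}$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
Put $\bar\mu\coloneqq(1-w)\sigma+w\omega$. We answer a query $F$ by $\int F\,d\bar\mu$ whenever this is admissible, and by the true mean otherwise. Let $a$ be uniformly random.

For $\bu\in[m]^n$, let $\phi_{\bu}$ equal $(m^n/w)^{1/2}y$ on the matrices of $\T$ with address vector $\bu$, and $0$ elsewhere. These functions are orthonormal in $L^2(\bar\mu)$ and have mean zero. By Proposition~\ref{prop:structure},
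\[
 Z_F(a)\coloneqq\int F\,d\mu_n^a-\int F\,d\bar\mu=2^{-n}(w/m^n)^{1/2}\sum_{\bu}\langle F,\phi_{\bu}\rangle\,\chi_a(\bu).
\]
The $\chi_a(\bu)$ are distinct multilinear monomials of degree $n$ in $a$. Bessel's inequality therefore gives $\|Z_F\|_2^2\leq(4m)^{-n}\Var_{\bar\mu}(F)$. Since $\mu_n^a\geq\bar\mu/2$, we also have $\Var_{\bar\mu}(F)\leq2\Var_{\mu_n^a}(F)$. By \eqref{eq:bonami}, outside an event of probability at most $1/(8Q)$,
\[
 Z_F(a)^2\leq2e^2\Bigl(\frac q{4m}\Bigr)^n\Var_{\mu_n^a}(F)\leq\frac{\Var_{\mu_n^a}(F)}N.
\]

Fix the internal randomness of the estimator, and run it with the answers $\int F\,d\bar\mu$. This produces at most $Q$ queries and an output $\nu$, none of which depend on $a$. With probability at least $7/8$, all these answers are admissible for $X^a$, and then $\hat\nu=\nu$.

The average of $b_\nu(\bu)\chi_a(\bu)$ over $\bu$ has second moment $m^{-n}\leq1/64$, so it exceeds $1/2$ with probability at most $1/16$. When it does not, $b_\nu$ and $\chi_a$ differ on at least a quarter of $[m]^n$. By Lemma~\ref{lem:decode}, the error is at least $c_0m^{-1/s}/4$ with probability at least $3/4$. After averaging over the internal randomness, the same is true for some fixed $a$. Finally, $m\leq2^{n-1}qN^{1/n}$.
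\end{proof}

\begin{prop}\label{prop:query-upper}
Put $\beta\coloneqq d$ for the class $\cX$ and $\beta\coloneqq ns$ for $\cX_{s,A}$. If $\beta>2$, there is a $(Q,N)$-query estimator with $Q=O(N^{d/\beta})$ whose error on this class is at most $CN^{-1/\beta}$.
\end{prop}
\begin{proof}
Query the indicators of all cells of levels $j\leq J\coloneqq\lceil\beta^{-1}\log_2N\rceil$. At most $C2^{\beta j}$ cells of level $j$ have positive mass; for $\cX_{s,A}$ this follows from Remark~\ref{rmk:partition}. By \eqref{eq:query} and the Cauchy--Schwarz inequality, the answers satisfy $\|\hat P_j-\mu_n^{(j)}\|_1\leq C(2^{\beta j}/N)^{1/2}$. Now apply Lemma~\ref{lem:dyadic} and sum the geometric series.
\end{proof}

The following reduction implies Theorem~\ref{thm:B}. For the class $\cX$, apply it with $s=(n-1)/2$.

\begin{theorem}\label{thm:reduction}
Let $0<s\leq(n-1)/2$ be rational and $0<\beta<ns/2$. Suppose that a polynomial-time estimator has expected error $O(N^{-1/\beta})$ on the spaces $X^a$, uniformly in $\ell$ and $a$. Then Hypothesis~\ref{hyp:xor} fails.
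\end{theorem}
\begin{proof}
Choose rational numbers with $\beta/s<\kappa'<\kappa<n/2$. We are given $\lceil v^\kappa\rceil$ equations on $v$ variables. Take the largest $\ell$ with $nm\leq v$, identify $nm$ of the variables with $[n]\times[m]$, and put $N\coloneqq\lceil m^{\kappa'}\rceil$. Keep the equations that have exactly one variable $(i,u_i)$ for each $i$. Since $m\geq cv$, each equation is kept with probability bounded below, and at least $2N$ remain with probability tending to $1$. In the planted model, given $a$, they are independent pairs $(\bu,y)$ with $\bu$ uniform and $\E[y\mid\bu]=2^{-n}\chi_a(\bu)$.

Convert each of the first $N$ pairs into a matrix. With probability $w$, return the element $(\pi,\bu,\tau)$ of $\T$, where $\pi$ is uniform and $\tau$ is uniform subject to $(-1)^{\sum\tau_{ij}}=y$. Otherwise return a sample from $\sigma$. By Proposition~\ref{prop:structure}, in the planted model the results are independent samples from $\mu_n^a$.

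To sample from $\sigma$, draw a non-transversal tuple from the known space with $a\equiv1$. Generate the first $\ell+1$ letters of its words, and continue until the words within each class differ. Except with probability $O(N2^{-m})$, no word in the $N$ tuples needs more than $m$ letters; in the exceptional case we stop and answer arbitrarily. As $s$ is rational, all entries are then rational numbers of length $O(m)$, computable in polynomial time.

Run the estimator on these matrices to obtain $\hat\nu$. In the planted model, Lemma~\ref{lem:decode} gives
\[
 \E\,\bbP_{\bu}\bigl(b_{\hat\nu}(\bu)\neq\chi_a(\bu)\bigr)=O(m^{1/s-\kappa'/\beta})\longrightarrow0.
\]
Now average $y\,b_{\hat\nu}(\bu)$ over the next $N$ pairs, which takes polynomial time. By Chebyshev's inequality, this average tends in probability to $2^{-n}$ in the planted model and to $0$ in the null model. Comparing it with $2^{-n-1}$ distinguishes the models.
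\end{proof}

Noisy parity equations can be solved in polynomial time from $v^{n/2}$ equations, up to logarithms \cite[Thm.~1.3]{FPV}. This reduction therefore cannot remove the factor of two in Theorem~\ref{thm:B}.

\section{Minimax rates}\label{sec:minimax}

\subsection{Upper bounds}

A single curvature measure can spread over a constant fraction of the $2^{jd}$ cells of level $j$. We show that the set of all curvature measures nevertheless has small nets. Put
\[
 H_j\coloneqq j\,2^{(2n-3)j}\quad\text{for the class }\cX,\qquad H_j\coloneqq2^{2sj}\quad\text{for the class }\cX_{s,A}.
\]

\begin{prop}\label{prop:net}
For either class and all integers $j,B\geq1$, there is a set $\cD$ of probability vectors with $\log|\cD|\leq CBH_j$ such that, for every space in the class, $\mu_n^{(j)}$ is within $\ell^1$-distance $CB^{-1/2}$ of $\cD$.
\end{prop}
\begin{proof}
Let $K\coloneqq2^j$, and fix a space $X$ with a finite Borel partition. The \emph{pattern} of a tuple records the parts that contain its points and the level-$j$ colours of its distances. Let $P$ be the law of the pattern of a random $n$-tuple. Below, $z$ ranges over patterns with $P(z)>0$. Let $E_k$ be the largest number of these that have a common restriction to some set of $n-k$ positions.

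Draw $t\geq n$ independent points, and let $U(z)$ be the fraction of $n$-tuples of distinct indices that have pattern $z$. Then $\E U=P$. Two disjoint index tuples contribute nothing to $\Var U(z)$. Suppose that two index tuples share exactly $k\geq1$ indices. The $n-k$ unshared points of the second are independent of the first. So both have pattern $z$ with probability at most $P(z)P'(z')$, where $z'$ is the restriction of $z$ to the unshared positions of the second tuple and $P'$ is the law of this restriction. Moreover, $\sum_zP'(z')\leq E_k$. The fraction of pairs of index tuples that share $k$ indices is at most $\binom nk(n/t)^k$. Hence
\[
 V\coloneqq\sum_z\frac{\Var U(z)}{P(z)}\leq\sum_{k=1}^n\binom nk\Bigl(\frac nt\Bigr)^kE_k.
\]
By the Cauchy--Schwarz inequality, the mean $\bar U$ of $R$ independent copies of $U$ satisfies $\E\|\bar U-P\|_1\leq(V/R)^{1/2}$. Choose a realization that meets this bound, and forget the parts. We obtain a vector within $(V/R)^{1/2}$ of $\mu_n^{(j)}$ that is determined by $R$ colourings of the pairs of $[t]$. It remains to choose the parameters and count these vectors.

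\emph{The class $\cX$.} Use the trivial partition. The number of pairs that meet a given set of $k$ positions is $(n-1)+\dots+(n-k)\leq1+k(n-2)$, so $E_k\leq K^{1+k(n-2)}$. With $t\coloneqq nK^{n-2}$ we get $V\leq2^nK$. Take $R\coloneqq BK$. The logarithm of the number of lists of $R$ colourings is at most $Rt^2\log K\leq CBH_j$.

\emph{The class $\cX_{s,A}$.} Use the partition of Remark~\ref{rmk:partition}, adding empty parts so that $L=\lceil CK^s\rceil$ is the same for all spaces. Then $E_k\leq3^dL^k$. With $t\coloneqq nL$ we get $V\leq2^n3^d$, and we take $R\coloneqq B$. It suffices to show that, up to relabelling, at most $\exp(CK^{2s})$ colourings arise from $t$ points of spaces in the class.

Given the points, choose index sets $S_0\subset\dots\subset S_j\subset S_{j+1}\coloneqq[t]$, where for $h\leq j$ the set $S_h$ is maximal with pairwise distances greater than $2^{-h}$. Then $|S_0|=1$ and $|S_h|\leq C2^{hs}$ for all $h\leq j+1$. Relabel so that these sets are initial segments. Every index in $S_h$ has a parent in $S_{h-1}$ within distance $2^{1-h}$. The level-$(h-1)$ colour between the parents of two indices confines their own distance to an interval of length $10\cdot2^{-h}$, which leaves at most $11$ level-$h$ colours. Given the colours on $S_{h-1}$, there are thus at most $\exp(C2^{2hs})$ choices for the size of $S_h$, the parents, and the colours on $S_h$. Multiplying over $h\leq j+1$ gives the count, since colours of level $j+1$ determine those of level $j$.
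\end{proof}

\begin{theorem}\label{thm:upper}
Let $N\geq2$. If $n\geq4$, then $R_N(\cX)\leq C(\log N/N)^{1/(2n-3)}$. If $s>2$, then $R_N(\cX_{s,A})\leq CN^{-1/(2s)}$.
\end{theorem}
\begin{proof}
Let $\beta$ be $2n-3$ or $2s$, respectively, so that $\beta>4$. We may assume $N\geq H_1$. Let $J$ be the largest integer with $H_J\leq N$. For each $j\leq J$, apply \eqref{eq:yatracos} to the level-$j$ colours of the data, using the net of Proposition~\ref{prop:net} with $B\coloneqq\lceil(N/H_j)^{1/2}\rceil$. This yields vectors $\hat P_j$ with
\[
 \E\|\hat P_j-\mu_n^{(j)}\|_1\leq C(H_j/N)^{1/4}\leq C2^{-\beta(J-j)/4}.
\]
By Lemma~\ref{lem:dyadic}, the resulting estimator has expected error at most
\[
 2^{-J}+C2^{-J}\sum_{j\leq J}2^{-(\beta/4-1)(J-j)}\leq C2^{-J}.
\]
The claims follow from $H_{J+1}>N$ and $J\leq\log_2N$.
\end{proof}

\subsection{Lower bounds}

For Ahlfors regular spaces we use parity spaces again, now with an unknown metric.

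\begin{theorem}\label{thm:lower-regular}
If $0<s\leq(n-1)/2$ and $A\geq n2^n$, then $R_N(\cX_{s,A})\geq cN^{-1/(2s)}$.
\end{theorem}
\begin{proof}
Take the least $\ell\geq1$ with $m^2\geq2dN$, let $a\equiv1$, and let $g$ be uniformly random. The sampled words are independent of $g$. Given these words, the data depend on at most $dN$ values of $g$. So for at least half of all $\bu$, the sign $\chi_{a,g}(\bu)$ is conditionally uniform and independent of $\hat\nu$. By Lemma~\ref{lem:decode}, the expected error is at least $c_0m^{-1/s}/4$.
\end{proof}

The logarithm in Theorem~\ref{thm:C}\textit{(i)} needs another construction. We hide $K^{2n-3}$ labels, each with $K$ possible values. A matrix shows one label in full, but locates it only along a line in a finite plane. It therefore carries a bounded amount of information, although lines in many directions together determine the labels.

Let $n\geq4$, let $K$ be prime, and identify $\F\coloneqq\F_K$ with $\{0,\dots,K-1\}$. There are again $n$ classes:
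\begin{itemize}
\item $Y_1$ consists of the pairs $(\alpha,\xi)$ with $\alpha=(\alpha_4,\dots,\alpha_n)\in\F^{n-3}$ and $\xi\in\F^2$;
\item $Y_2$ consists of the vectors $\eta=(\eta_3,\dots,\eta_n)\in\F^{n-2}$;
\item $Y_3$ consists of the elements $\theta\in\F$;
\item $Y_4,\dots,Y_n$ are single points.
\end{itemize}
Each class has mass $1/n$, spread uniformly. Let $f\colon Y_1\times Y_2\to\F$ be a function; its domain has size $D\coloneqq K^{2n-3}$. A pair of points from classes $i<j$ receives the following label.
\[
\begin{array}{c|cccccc}
 (i,j)&(1,2)&(1,3)&(1,j),\ j\geq4&(2,j),\ j\geq3&(3,4)&\text{other}\\\hline
 \text{label}&f(\alpha,\xi,\eta)&\xi_1+\theta\xi_2&\alpha_j&\eta_j&\theta&0
\end{array}
\]
With $\delta\coloneqq1/(2dK)$, the distance of this pair is $\frac12+\delta(Ke_{ij}-\text{label})$. It determines the two classes and the label. Distinct points of one class are at distance $1/2$. All nonzero distances are multiples of $\delta$ in $[\frac12,1]$, so this defines a space $Y^f\in\cX$. Write $\mu_n^f$ for its curvature measure. From now on $f$ is uniformly random.

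\begin{lemma}\label{lem:information}
If $M$ is drawn from $\mu_n^f$, then $I(f;M)\leq(n+d)\log2$.
\end{lemma}
\begin{proof}
Let $V$ record the classes of the $n$ sampled points, the points outside $Y_1$, and all labels between the points in $Y_1$ and those in $Y_3\cup\dots\cup Y_n$. Then $V$ is independent of $f$. Fix a value of $V$, and let $\eta^1,\dots,\eta^k$ be the distinct sampled points of $Y_2$. The \emph{row} of a sampled point $x\in Y_1$ is $(f(x,\eta^1),\dots,f(x,\eta^k))\in\F^k$.

Given $V$ and $f$, the sampled points of $Y_1$ are independent. Each is uniform on an affine subspace of $\F^{n-1}$, cut out by one equation for each sampled point in $Y_3\cup\dots\cup Y_n$. There are at most $n-1-k$ equations, so the subspace has at least $K^k$ elements. Let $p_f$ be the conditional law of one row. Two independent points of the subspace coincide with probability at most $K^{-k}$, and two distinct points have equal rows with probability $K^{-k}$ over $f$. Hence $\E_f\|p_f\|_2^2\leq2K^{-k}$. By Jensen's inequality, the entropy satisfies
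\[
 \E_fH(p_f)\geq-\E_f\log\|p_f\|_2^2\geq k\log K-\log2.
\]
There are at most $n$ rows. They are independent given $V$ and $f$, and each takes at most $K^k$ values. So their mutual information with $f$, given $V$, is at most $n\log2$. Finally, $M$ is determined by $V$, the rows, and $d$ bits that record which sampled points coincide.
\end{proof}

For $\theta\in\F$, the \emph{$\theta$-line} through $\xi$ is $\{\xi'\in\F^2:\xi_1'+\theta\xi_2'=\xi_1+\theta\xi_2\}$. Call $f$ \emph{typical} if, for every $(\alpha,\xi,\eta)$ and every $z\neq f(\alpha,\xi,\eta)$, there are at least $K/4$ values of $\theta$ for which $f(\alpha,\cdot,\eta)$ omits $z$ on the $\theta$-line through $\xi$. Let $\ham(f,f')$ be the fraction of arguments at which $f$ and $f'$ differ.

\begin{lemma}\label{lem:typical}
The function $f$ is typical with probability at least $1-KDe^{-K/40}$. If $f$ is typical, then every $f'$ satisfies $\W_1(\mu_n^f,\mu_n^{f'})\geq\frac14w\delta\ham(f,f')$.
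\end{lemma}
\begin{proof}
Fix $(\alpha,\xi,\eta)$ and $z$. After removing $\xi$, the $K$ lines above are disjoint and have $K-1$ points each. They omit $z$ independently, each with probability $(1-1/K)^{K-1}\geq1/e$. By Hoeffding's inequality, fewer than $K/4$ of them do so with probability at most $\exp(-2K(1/e-1/4)^2)\leq e^{-K/40}$. A union bound proves the first claim.

Let $f$ be typical, and sample a tuple from $Y^{f'}$. With probability at least $\frac14w\ham(f,f')$, it has one point in each class, the label $z\coloneqq f'(\alpha,\xi,\eta)$ differs from $f(\alpha,\xi,\eta)$, and $f(\alpha,\cdot,\eta)$ omits $z$ on the $\theta$-line through $\xi$. The matrix of this tuple determines the classes, $\alpha$, $\eta$, $\theta$, the line and $z$. It therefore does not occur in $Y^f$, and so is at distance at least $\delta$ from the support of $\mu_n^f$.
\end{proof}

\begin{theorem}\label{thm:lower-general}
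If $n\geq4$ and $N\geq2$, then $R_N(\cX)\geq c(\log N/N)^{1/(2n-3)}$.
\end{theorem}
\begin{proof}
Since $R_N$ is non-increasing in $N$, we may assume that $N$ is large. Given an estimator $\hat\nu$, let $\hat f$ minimize $\W_1(\hat\nu,\mu_n^{\hat f})$. The matrices are independent given $f$, so Lemma~\ref{lem:information} yields $I(f;\hat f)\leq N(n+d)\log2$.

Let $K\geq16$. A fixed function agrees with $f$ on at least half of its arguments with probability at most $2^DK^{-D/2}\leq K^{-D/4}$. By \eqref{eq:fano},
\[
 \bbP\bigl(\ham(f,\hat f)\leq\tfrac12\bigr)\leq\frac{4(N(n+d)+1)\log2}{K^{2n-3}\log K}.
\]
Choose a prime $K\in[K_0,2K_0]$, where $K_0\coloneqq C_1(N/\log N)^{1/(2n-3)}$. For large $N$ we have $\log K\geq(\log N)/(4n)$. So the right side is at most $1/4$ if $C_1=C_1(n)$ is large enough. For large $N$, the function $f$ is also typical with probability at least $3/4$.

Thus, with probability at least $1/2$, the function $f$ is typical and $\ham(f,\hat f)>1/2$. On this event, the choice of $\hat f$ and Lemma~\ref{lem:typical} give
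\[
 2\,\W_1(\hat\nu,\mu_n^f)\geq\W_1(\mu_n^{\hat f},\mu_n^f)\geq\frac{w}{16dK}.
\]
Taking expectations completes the proof.
\end{proof}

\end{document}
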